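\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dW}{d_{W}}
\newcommand{\bQ}{\bar Q}
\newcommand{\norm}[2]{\lVert #1\rVert_{#2}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}

\title{Berry--Esseen Bounds for the Fractional Vasicek Process:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Douissi recently bounded the Wasserstein distance to the normal law of the moment estimators of $(a,b)$ in the model $dX_t=a(b-X_t)\,dt+dB^H_t$, observed continuously or with mesh $\Delta_n$ up to time $T_n$. We give a short, self-contained proof of these bounds. It uses Gaussian integration by parts in $\R^n$, a projection of rank two and the Poisson summation formula. It needs no Malliavin calculus, fourth moment theorem or anti-concentration inequality, and the covariance function is never differentiated. The argument also lowers the discretization term for the estimator of $a$ from $\Delta_n^{\min\{H+1/2,\,1\}}$ to $\Delta_n^{1+2H}$, and shows that the sufficient condition $T_n^{1-2H}\Delta_n^{1+2H}\to0$ in the central limit theorem for the estimator of $b$ is necessary.

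\medskip
\noindent\textbf{Keywords:} Fractional Vasicek process; Berry--Esseen bounds; Gaussian quadratic forms; negative moments; Poisson summation.

\noindent\textbf{MSC 2020:} 60F05; 60G22; 62F12; 62M15.
\end{abstract}

\section{Introduction}\label{sec:intro}

Vasicek's model \cite{Vas} describes an interest rate that is pulled at speed $a$ towards a level $b$. Its fractional version, which allows for rough paths or long memory, is
\begin{equation}\label{eq:model}
X_0=0,\qquad dX_t=a(b-X_t)\,dt+dB^H_t,\qquad t\ge0,
\end{equation}
with $B^H$ a fractional Brownian motion of known index $H\in(0,1)$. The problem is to recover $a>0$ and $b\in\R$ from a path on $[0,T]$, or from its values on a grid of mesh $\Delta_n$ and length $T_n=n\Delta_n$. In the long run $X$ has mean $b$ and variance $f_H(a)=H\Gamma(2H)a^{-2H}$. One therefore estimates $b$ by the empirical mean $\hat b$, and $a$ by $\hat a=f_H^{-1}(\bQ)$, where $\bQ$ is the empirical variance.

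For the model with $b=0$, limit theorems for such estimators are due to Hu and Nualart~\cite{HN} and Hu et al.~\cite{HNZ}; for unknown $b$, see Xiao and Yu~\cite{XY}. Rates of convergence were derived from the optimal fourth moment theorem \cite{NP15} by Es-Sebaiy and Viens~\cite{EV} for a fixed mesh, and by Douissi et al.~\cite{DEKN} at high frequency. Es-Sebaiy and Chen~\cite{EC} improved the high-frequency rates by estimating cumulants directly on the grid (see also the work of Alazemi et al.\ cited in \cite{D}). Their general theorem concerns centered processes and has a discretization term $\Delta_n$. It assumes that the covariance has a bounded derivative near the origin, which fails here if $H<\frac12$.

The model \eqref{eq:model} was treated by Douissi~\cite{D}. The main result there, \cite[Theorem~5.7]{D}, gives Wasserstein bounds at high frequency for $\bQ$ and $\hat a$ when $H<\frac34$, and for $\hat b$ for all $H$. Its proof has three parts. The continuous-time statistic is handled by cumulant estimates and the optimal fourth moment theorem. Sums are then compared with integrals in $L^2$, block by block, using two derivatives of the covariance. Finally, the negative moments of $\bQ$ are bounded by combining the Mandelbrot--Van Ness representation, successive conditioning and the Carbery--Wright inequality.

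We prove this theorem, with smaller discretization terms, as Theorem~\ref{thm:main}. As in \cite{EC}, we work on the grid from the start. The three parts are replaced as follows.
\begin{itemize}
\item \emph{Normal approximation.} The squared norm of a centered Gaussian vector is within Wasserstein distance $2\ell$ of a normal law, where $\ell$ is the largest eigenvalue of the covariance matrix (Lemma~\ref{lem:gauss}). Bounding $\ell$ by a row sum already gives the rate of \cite{D}.
\item \emph{Discretization.} Only two variances have to be compared with their continuous-time versions. One application of Poisson's formula does this for both, with no distinction of cases in $H$ (Lemma~\ref{lem:alias}).
\item \emph{Negative moments.} The unknown level and the initial condition move the data within a fixed plane. Once this plane is projected out, the same eigenvalue $\ell$ controls the negative moments of $\bQ$ and all the remainder terms (Lemma~\ref{lem:Q}).
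\end{itemize}
From \cite{D} we keep the decomposition \eqref{eq:XZ}, the use of the Langevin equation for the time average, and the final Taylor expansion of $f_H^{-1}$. The other ingredients are credited where they appear.

Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:discrete} proves the theorem. Section~\ref{sec:cont} deduces the continuous-time results by letting the mesh tend to zero. The Appendix proves the two standard facts that we need about the covariance.

\section{Preliminaries}\label{sec:prelim}

Throughout, $N$ is a standard normal variable and $\norm{\cdot}{p}$ is the $L^p$ norm. Positive constants $c,C$ depend only on $(a,b,H)$ and on the order $p$ of any moment involved. We abbreviate $f=f_H(a)$.

\subsection{The stationary solution}

Take $B^H$ two-sided and put $Z_t=a\int_0^\infty e^{-ar}(B^H_t-B^H_{t-r})\,dr$. This is a continuous, centered, stationary Gaussian process. The function $B^H_t-Z_t=a\int_{-\infty}^te^{-a(t-s)}B^H_s\,ds$ has derivative $aZ_t$, so
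\begin{equation}\label{eq:langevin}
a\int_0^TZ_t\,dt=B^H_T-Z_T+Z_0 .
\end{equation}
Hence the solution of \eqref{eq:model} is
\begin{equation}\label{eq:XZ}
X_t=b+Z_t-e^{-at}(b+Z_0).
\end{equation}
Write $\rho_H(u)=\E[Z_uZ_0]$. The following facts go back to Cheridito et al.~\cite{CKM}; a proof is included in the Appendix.

\begin{lemma}\label{lem:rho}
\begin{enumerate}
\item[(a)] $\rho_H(u)=\int_\R e^{iux}s_H(x)\,dx$, where $s_H(x)=c_H|x|^{1-2H}/(a^2+x^2)$ and $c_H>0$. Moreover $\rho_H(0)=f$.
\item[(b)] $|\rho_H(u)|\le Cw_H(u)$ for $u\ge0$, where $w_H(u)=(1+u)^{2H-2}$ if $H\ne\frac12$, and $w_{1/2}(u)=e^{-au}$.
\end{enumerate}
\end{lemma}

\subsection{Distances and squared Gaussian norms}

The Wasserstein distance $\dW(U,V)$ is the supremum of $|\E\phi(U)-\E\phi(V)|$ over $1$-Lipschitz functions $\phi$. It satisfies the triangle inequality, $\dW(\alpha U,\alpha V)=|\alpha|\dW(U,V)$, and $\dW(U,V)\le\E|U-V|$.

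The next lemma is an elementary case of known principles. Part (a) is a bound of Stein type, as in Chatterjee~\cite{Ch} and Nourdin and Peccati~\cite{NP12}, and we prove it by the usual Gaussian interpolation. For other bounds on negative moments in terms of eigenvalues, see Herry et al.~\cite{HMP}.

\begin{lemma}\label{lem:gauss}
Let $Y$ be a centered Gaussian vector in $\R^n$ whose covariance matrix has all its eigenvalues at most $\ell$. Put $S=|Y|^2$, $m=\E S$ and $v=\sqrt{\Var S}$. Then, for every integer $p\ge1$,
\begin{enumerate}
\item[(a)] $\dW(S-m,vN)\le2\ell$;
\item[(b)] $\norm{S-m}{p}\le C\sqrt{m\ell}$;
\item[(c)] $\E S^{-p}\le(m-2p\ell)^{-p}$ if $m>2p\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $v>0$. Diagonalizing gives $S=\sum_j\lambda_j\xi_j^2$, with $0\le\lambda_j\le\ell$ and independent standard normal $\xi_j$. The variable $G=2\sum_j\lambda_j^2\xi_j^2$ satisfies
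\[
0\le G\le2\ell S,\qquad \E G=v^2,\qquad \Var G=8\sum_j\lambda_j^4\le4\ell^2v^2 .
\]
Let $\varphi\in C^1[0,\infty)$ have a derivative of polynomial growth. Integrating by parts in each $\xi_j$ gives
\begin{equation}\label{eq:ibp}
\E[(S-m)\varphi(S)]=\E[G\varphi'(S)].
\end{equation}

(a) By mollification it suffices to consider smooth $\phi$ with $|\phi'|\le1$ and $\phi''$ bounded. Take $N$ independent of the $\xi_j$ and set $W_\theta=(S-m)\sin\theta+vN\cos\theta$. By \eqref{eq:ibp} and integration by parts in $N$,
\[
\frac{d}{d\theta}\E\phi(W_\theta)=\sin\theta\cos\theta\;\E[(G-v^2)\phi''(W_\theta)]=\frac{\sin\theta}{v}\,\E[(G-v^2)N\phi'(W_\theta)].
\]
By Cauchy--Schwarz this has modulus at most $2\ell\sin\theta$ on $[0,\pi/2]$. Integrate over that interval.

(b) We may assume that $p$ is even. With $\varphi(x)=(x-m)^{p-1}$, identity \eqref{eq:ibp} and H\"older's inequality give $\norm{S-m}{p}^2\le(p-1)\norm{G}{p/2}$. By Minkowski's inequality, $\norm{G}{p/2}\le2\ell m\norm{N}{p}^2$.

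(c) Let $\varepsilon>0$ and $\mu_k=\E(S+\varepsilon)^{-k}$. For $1\le k\le p$, identity \eqref{eq:ibp} with $\varphi(x)=(x+\varepsilon)^{-k}$ gives
\[
m\mu_k=\E[S(S+\varepsilon)^{-k}]+k\,\E[G(S+\varepsilon)^{-k-1}]\le\mu_{k-1}+2p\ell\mu_k .
\]
Since $\mu_0=1$, we get $\mu_p\le(m-2p\ell)^{-p}$. Let $\varepsilon\downarrow0$.
\end{proof}

\subsection{The Poisson summation formula}

Write $\hat\psi(u)=\int_\R e^{iux}\psi(x)\,dx$. Suppose that $\psi$ is continuous and that $\psi$ and $\hat\psi$ are both $O((1+|x|)^{-1-\delta})$ for some $\delta>0$. Poisson's formula \cite[Chapter~VII, Corollary~2.6]{SW}, with its zero term evaluated by Fourier inversion, says that for every $\Delta>0$
\begin{equation}\label{eq:poisson}
\Delta\sum_{k\in\mathbb Z}\hat\psi(k\Delta)-\int_\R\hat\psi(u)\,du=2\pi\sum_{k\ne0}\psi(2\pi k/\Delta).
\end{equation}

\section{Discrete-time observations}\label{sec:discrete}

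Let $t_i=i\Delta_n$ and $T_n=n\Delta_n$, where $\Delta_n\le1\le T_n$ as in \cite{D}. All constants are uniform over such pairs $(n,\Delta_n)$, and in proofs we write $\Delta,T$ for $\Delta_n,T_n$. Set
\[
\hat b_n=\frac1n\sum_{i=0}^{n-1}X_{t_i},\qquad
\bQ_n=\frac1n\sum_{i=0}^{n-1}X_{t_i}^2-\hat b_n^{\,2},\qquad
\hat a_n=f_H^{-1}(\bQ_n)=a\,(\bQ_n/f)^{-1/(2H)} .
\]

\paragraph{Rates.} Define
\[
\tau_H(T)=T^{\max\{H,1/2\}-1},\qquad \nu_H(T)=\sqrt T\,\tau_H(T)^2,\qquad \eta_n=T_n^{1-2H}\Delta_n^{1+2H}.
\]
Thus $\nu_H(T)=T^{-1/2}$ for $H\le\frac12$, and $\nu_H(T)=T^{2H-3/2}$ for $H\ge\frac12$. The normalizing constants are $g_H(a)=(f_H^{-1})'(f)=-a/(2Hf)$ and, for $H<\frac34$, $\sigma_H^2=4\int_0^\infty\rho_H^2\in(0,\infty)$.

\subsection{The discretization error}

\begin{lemma}\label{lem:alias}
For $j=1,2$, let
\[
D_j=\frac{T_n}{n^2}\sum_{i,k=0}^{n-1}\rho_H(t_i-t_k)^j-\frac1{T_n}\int_0^{T_n}\!\!\int_0^{T_n}\rho_H(t-s)^j\,ds\,dt .
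\]
Then $0\le D_j\le C(\Delta_n^{1+2H}+T_n^{-1})$ for every $H\in(0,1)$.
\end{lemma}

\begin{proof}
The Fej\'er kernel $\psi_0(x)=(1-\cos Tx)/(\pi Tx^2)$ is a bounded continuous probability density with $\hat\psi_0(u)=(1-|u|/T)_+$. Put $\psi_j=\psi_{j-1}*s_H$. These functions are non-negative, bounded and continuous, have integral $f^j$, and satisfy $\hat\psi_j(u)=(1-|u|/T)_+\,\rho_H(u)^j$. In a convolution evaluated at $x$, one of the two arguments has modulus at least $|x|/2$, so
\[
\psi_j(x)\le f^{j-1}\sup_{|y|\ge|x|/2}s_H(y)+f\sup_{|y|\ge|x|/2}\psi_{j-1}(y).
\]
Since $s_H(y)\le c_H|y|^{-1-2H}$ and $\psi_0(y)\le T^{-1}y^{-2}$, it follows that
\begin{equation}\label{eq:tail}
0\le\psi_j(x)\le C\bigl(|x|^{-1-2H}+T^{-1}x^{-2}\bigr),\qquad j=1,2.
\end{equation}
Grouping the terms of $D_j$ according to $i-k$ and $t-s$ gives the left side of \eqref{eq:poisson} for $\psi=\psi_j$. Therefore
\begin{equation}\label{eq:D}
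D_j=2\pi\sum_{k\ne0}\psi_j(2\pi k/\Delta),
\end{equation}
and the lemma follows from \eqref{eq:tail}.
\end{proof}

\subsection{The empirical variance}

Let $M_n=\frac1n\sum_{i<n}Z_{t_i}^2$ and $v_n=\sqrt{\Var M_n}$.

\begin{lemma}\label{lem:Q}
For every $H\in(0,1)$ and every integer $p\ge1$,
\begin{enumerate}
\item[(a)] $\dW(\bQ_n-f,v_nN)\le C\tau_H(T_n)^2$;
\item[(b)] $\norm{\bQ_n-f}{p}+\norm{\hat b_n-b}{p}\le C\tau_H(T_n)$;
\item[(c)] $\E\bQ_n^{-p}\le(2/f)^p$ once $T_n$ exceeds a threshold depending only on $(a,H,p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bx,\bz,\bu,\be\in\R^n$ be the vectors $(X_{t_i})$, $(Z_{t_i})$, $(1)$, $(e^{-at_i})$, $0\le i<n$, each divided by $\sqrt n$. Then $M_n=|\bz|^2$ has mean $f$, and
\[
\bx=\bz+b\bu-(b+Z_0)\be,\qquad \hat b_n=\langle\bx,\bu\rangle,\qquad \bQ_n=\min_{y\in\R}|\bx-y\bu|^2 .
\]

\emph{The largest eigenvalue.} The covariance matrix of $\bz$ is $(\rho_H(t_i-t_k)/n)_{i,k}$. Its largest eigenvalue $\ell$ is at most its largest absolute row sum, hence at most $\frac Cn\sum_{i<n}w_H(t_i)$. For non-increasing $w\ge0$ with $w(0)=1$ we have $\frac1n\sum_{i<n}w(t_i)\le\frac1T(1+\int_0^Tw)$. Applying this to $w_H$ and to $e^{-at}$ gives
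\begin{equation}\label{eq:ell}
\ell\le C\tau_H(T)^2,\qquad |\be|^2\le\langle\be,\bu\rangle\le C/T\le C\tau_H(T)^2 .
\end{equation}
The Gaussian variable $\langle\bz,\bu\rangle$ has variance at most $\ell$, so the bound on $\hat b_n$ follows from
\begin{equation}\label{eq:b}
\hat b_n-b=\langle\bz,\bu\rangle-(b+Z_0)\langle\be,\bu\rangle .
\end{equation}

\emph{The projection.} Let $\Pi$ be the orthogonal projection onto the span of $\bu$ and $\be$, and let $S=|\bz-\Pi\bz|^2$. For every $y$ we have $(I-\Pi)(\bx-y\bu)=\bz-\Pi\bz$. By Pythagoras' theorem, taking $y=b$ for the upper bound,
\[
S\le\bQ_n\le S+|\Pi\bz-(b+Z_0)\be|^2,\qquad M_n=S+|\Pi\bz|^2 .
\]
Thus $|\bQ_n-M_n|\le2|\Pi\bz|^2+2(b+Z_0)^2|\be|^2$. Now $|\Pi\bz|^2$ is a sum of at most two squares of centered Gaussian variables, each of variance at most $\ell$. By \eqref{eq:ell},
\[
\norm{\bQ_n-M_n}{p}\le C\tau_H(T)^2 .
\]
Parts (a) and (b) now follow from Lemma~\ref{lem:gauss}(a),(b) with $Y=\bz$.

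For (c), take $Y=\bz-\Pi\bz$. Its variance in any unit direction is at most $\ell$, and $\E S\ge f-2\ell$. By \eqref{eq:ell}, $4(p+1)\ell\le f$ for large $T$. Lemma~\ref{lem:gauss}(c) then gives $\E\bQ_n^{-p}\le\E S^{-p}\le(2/f)^p$.
\end{proof}

\subsection{Berry--Esseen bounds}

\begin{theorem}[Berry--Esseen bounds, discrete case]\label{thm:main}
Let $\Delta_n\le1\le T_n$.
\begin{enumerate}
\item[(i)] Suppose $0<H<\frac34$. There is $T^*=T^*(a,H)\ge1$ such that, whenever $T_n\ge T^*$,
\[
\dW\Bigl(\frac{\sqrt{T_n}}{\sigma_H}(\bQ_n-f),N\Bigr)+\dW\Bigl(\frac{\sqrt{T_n}}{g_H(a)\sigma_H}(\hat a_n-a),N\Bigr)\le C\bigl(\nu_H(T_n)+\Delta_n^{1+2H}\bigr).
\]
\item[(ii)] For every $0<H<1$,
\[
\dW\bigl(T_n^{1-H}(\hat b_n-b),\,a^{-1}N\bigr)\le C\bigl(T_n^{-H}+\min\{\eta_n,\sqrt{\eta_n}\}\bigr).
\]
\end{enumerate}
\end{theorem}

This contains \cite[Theorem~5.7]{D}, where the first terms of the bounds are the same. The second term there is $\Delta_n^{\min\{H+1/2,\,1\}}\ge\Delta_n^{1+2H}$ in (i). In (ii) it is $\sqrt{\eta_n}$ if $H\le\frac12$, and $\Delta_n\ge\sqrt{\eta_n}$ if $H>\frac12$.

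\begin{proof}
(i) \emph{The estimator $\bQ_n$.} Since $\operatorname{Cov}(Z_t^2,Z_s^2)=2\rho_H(t-s)^2$,
\[
Tv_n^2-\sigma_H^2=2D_2-4\int_0^\infty\min\{u/T,1\}\,\rho_H(u)^2\,du .
\]
By Lemma~\ref{lem:rho}(b), the integral is at most $C/T$ if $H\le\frac12$, and at most $CT^{4H-3}$ if $\frac12<H<\frac34$. In both cases this bound is $C\nu_H(T)^2\le C\nu_H(T)$. Lemmas~\ref{lem:alias} and~\ref{lem:Q}(a) therefore give
\[
\dW\bigl(\sqrt T(\bQ_n-f),\sigma_HN\bigr)\le C\sqrt T\,\tau_H(T)^2+\frac{|Tv_n^2-\sigma_H^2|}{\sigma_H}\le C\bigl(\nu_H(T)+\Delta^{1+2H}\bigr).
\]

\emph{The estimator $\hat a_n$.} Let $q=\lceil1/(2H)\rceil$. For all $x>0$,
\[
|f_H^{-1}(x)-a-g_H(a)(x-f)|\le C(x-f)^2(1+x^{-q}).
\]
For $x\ge f/2$ this is Taylor's formula. For $x<f/2$ the left side is at most $C(1+x^{-q})$, and $(x-f)^2\ge f^2/4$. By Cauchy--Schwarz and Lemma~\ref{lem:Q}(b),(c), for $T\ge T^*$,
\[
\sqrt T\,\E\bigl|\hat a_n-a-g_H(a)(\bQ_n-f)\bigr|\le C\sqrt T\,\norm{\bQ_n-f}{4}^2\,\norm{1+\bQ_n^{-q}}{2}\le C\nu_H(T).
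\]
So the bound for $\hat a_n$ follows from the bound for $\bQ_n$.

(ii) Let $\beta_n$ and $\beta(T)$ be the standard deviations of the centered Gaussian variables $T^{1-H}\frac1n\sum_{i<n}Z_{t_i}$ and $T^{-H}\int_0^TZ_t\,dt$. By \eqref{eq:ell} and \eqref{eq:b},
\begin{equation}\label{eq:bgauss}
\dW\bigl(T^{1-H}(\hat b_n-b),\beta_nN\bigr)\le CT^{-H}.
\end{equation}
By \eqref{eq:langevin}, the equality $\norm{B^H_T}{2}=T^H$ and the definition of $D_1$,
\begin{equation}\label{eq:beta}
|\beta(T)-a^{-1}|\le CT^{-H},\qquad \beta_n^2-\beta(T)^2=T^{1-2H}D_1 .
\end{equation}
Lemma~\ref{lem:alias} gives $0\le T^{1-2H}D_1\le C(\eta_n+T^{-2H})$. Hence
\[
a^{-1}-CT^{-H}\le\beta_n\le\sqrt{a^{-2}+C\eta_n}+CT^{-H}.
\]
Thus $\dW(\beta_nN,a^{-1}N)\le|\beta_n-a^{-1}|\le C(T^{-H}+\min\{\eta_n,\sqrt{\eta_n}\})$. Add \eqref{eq:bgauss} to conclude.
\end{proof}

\begin{corollary}[Central limit theorems]\label{cor:clt}
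Let $\Delta_n\to0$ and $T_n\to\infty$.
\begin{enumerate}
\item[(i)] For $H<\frac34$, both statistics in Theorem~\ref{thm:main}(i) converge in law to $N$.
\item[(ii)] For $H\in(0,1)$, $T_n^{1-H}(\hat b_n-b)$ converges in law to $a^{-1}N$ if and only if $\eta_n\to0$. This condition always holds when $H\ge\frac12$.
\end{enumerate}
\end{corollary}

\begin{proof}
Only the necessity in (ii) remains to be shown. The Fej\'er kernel satisfies $\int_{-1}^1\psi_0\ge c$ for $T\ge1$. Keeping one term of \eqref{eq:D},
\[
D_1\ge2\pi\psi_1(2\pi/\Delta)\ge c\min_{|y|\le1}s_H(2\pi/\Delta-y)\ge c\Delta^{1+2H}.
\]
If the convergence holds, then $\beta_n\to a^{-1}$ by \eqref{eq:bgauss}. Then \eqref{eq:beta} gives $c\eta_n\le\beta_n^2-\beta(T_n)^2\to0$.
\end{proof}

\section{Continuous time observations}\label{sec:cont}

Set $\hat b_T=\frac1T\int_0^TX_t\,dt$, $\bQ(T)=\frac1T\int_0^TX_t^2\,dt-\hat b_T^{\,2}$ and $\hat a_T=f_H^{-1}(\bQ(T))$. The next statement contains \cite[Theorems~3.7 and~4.2]{D}.

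\begin{theorem}[Berry--Esseen bounds, continuous case]\label{thm:cont}
For $H<\frac34$ and $T\ge T^*$,
\[
\dW\Bigl(\frac{\sqrt T}{\sigma_H}(\bQ(T)-f),N\Bigr)+\dW\Bigl(\frac{\sqrt T}{g_H(a)\sigma_H}(\hat a_T-a),N\Bigr)\le C\nu_H(T).
\]
For $H\in(0,1)$ and $T\ge1$, $\ \dW\bigl(T^{1-H}(\hat b_T-b),a^{-1}N\bigr)\le CT^{-H}$.
\end{theorem}

\begin{proof}
Fix $T$, take $\Delta_n=T/n$ and let $n\to\infty$. The paths are continuous, so $\hat b_n\to\hat b_T$ and $\bQ_n\to\bQ(T)$ almost surely. If $T\ge T^*$, Lemma~\ref{lem:Q}(c) and Fatou's lemma show that $\bQ(T)>0$ almost surely, so $\hat a_n\to\hat a_T$ as well. By Lemma~\ref{lem:Q}(b),(c) these sequences are bounded in $L^2$, hence they converge in $L^1$. Pass to the limit in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Consistency]
The consistency results of \cite{D} also follow, for every $H\in(0,1)$. Lemma~\ref{lem:Q}(b) gives $(\hat a_n,\hat b_n)\to(a,b)$ in probability when $T_n\to\infty$. With $p$ large, the Borel--Cantelli lemma makes this almost sure if $T_n\ge n^\delta$ for some $\delta>0$.

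By Fatou's lemma, $\bQ(T)$ and $\hat b_T$ obey the same moment bounds, so they converge almost surely along integer $T$. This extends to real $T$ because $T\bQ(T)=\min_y\int_0^T(X_t-y)^2dt$ is non-decreasing in $T$, and because $\sum_{k\ge1}k^{-2}\,\E\bigl(\int_k^{k+1}|X_t|\,dt\bigr)^2<\infty$.
\end{remark}

\section{Appendix: covariance of the stationary process}

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
By scaling, there is $c_H>0$ such that
\begin{equation}\label{eq:scaling}
|t|^{2H}=2c_H\int_\R(1-\cos tx)\,|x|^{-1-2H}dx,\qquad t\in\R .
\end{equation}
Since $\E(B^H_t-B^H_s)^2=|t-s|^{2H}$, the map $B^H_t\mapsto e^{itx}-1$ extends to a linear isometry into $L^2(c_H|x|^{-1-2H}dx)$. It sends $Z_t$ to
\[
a\int_0^\infty e^{-ar}\bigl(e^{itx}-e^{i(t-r)x}\bigr)dr=e^{itx}\frac{ix}{a+ix},
\]
which gives the spectral formula in (a). Substitute $x^2/(a^2+x^2)=a\int_0^\infty e^{-ar}(1-\cos rx)\,dr$ in that formula, and use
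\[
2\cos(ux)(1-\cos rx)=(1-\cos(u+r)x)+(1-\cos(u-r)x)-2(1-\cos ux).
\]
Fubini's theorem and \eqref{eq:scaling} yield the known expression (see, e.g., \cite{GS})
\[
\rho_H(u)=\frac a4\int_0^\infty e^{-ar}\bigl(|u+r|^{2H}+|u-r|^{2H}-2|u|^{2H}\bigr)dr .
\]
In particular $\rho_H(0)=H\Gamma(2H)a^{-2H}=f$ and $\rho_{1/2}(u)=e^{-a|u|}/(2a)$.

Finally, $\bigl|(1+y)^{2H}+|1-y|^{2H}-2\bigr|\le Cy^2$ for all $y\ge0$. This is Taylor's formula for $y\le\frac12$, and follows from $2H<2$ for $y>\frac12$. Taking $y=r/u$ gives $|\rho_H(u)|\le Cu^{2H-2}$ for $u>0$. Together with $|\rho_H|\le f$, this proves (b).
\end{proof}

\end{document}
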